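# METRIC REGULARITY OF COMPOSITE CONVEX MULTIFUNCTIONS: WHEN SURJECTIVITY AND CLOSEDNESS CAN BOTH BE DROPPED

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a convex multifunction, not necessarily closed, and let $f$ be a small Lipschitz perturbation of a bounded operator $T$ between Banach spaces. Zheng and Ng proved a metric regularity estimate for $G\circ f$ when $T$ is surjective. We replace surjectivity by a uniform Robinson condition and obtain an estimate with optimal bound and optimal region, provided that $T$ has finite rank or finite corank, or that $G$ is closed. For every operator of infinite rank and infinite corank, regularity fails for some $C^\infty$ function $f$ and some $G$ whose graph is a Borel linear subspace. We also determine exactly which Lipschitz constants are admissible for all convex $G$, when $f$ is $C^1$ or when $T$ acts between Hilbert spaces.

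2020 *Mathematics Subject Classification*: 49J53, 90C31, 47J07, 47A53.

*Key words and phrases*: Convex multifunction, Metric regularity, Robinson's condition, Semi-Fredholm operator.

## 1. INTRODUCTION

The open mapping theorem has two classical extensions. The Lyusternik-Graves theorem [11] says that a small Lipschitz perturbation of a surjective operator is metrically regular. The Robinson-Ursescu theorem [17, 19] concerns a closed convex multifunction $F$ between Banach spaces. In Robinson's form, if $b\in F(a)$ and $B(b,r)\subset F(B(a,\rho))$, then

$$d(x,F^{-1}(z))\le \frac{(\rho+\|x-a\|)\,d(z,F(x))}{r-\|z-b\|}\quad \text{for all } x \text{ and all } z\in B(b,r). \tag{1.1}$$

Throughout, all spaces are real, and $B(a,\rho)$ and $\bar B(a,\rho)$ denote open and closed balls. For a bounded linear operator $T$ we put

$$\sigma(T):=\sup\{t\ge 0:\ B(0,t)\subset T(B(0,1))\}.$$

In 2009, Zheng and Ng [23, Theorem 3.1] combined the two theorems as follows. They write $\|T^{-1}\|^{-1}$ for $\sigma(T)$.

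**Theorem ZN.** *Let $X,Y$ be Banach spaces, $Z$ a normed space, $G:Y\rightrightarrows Z$ convex, $f:X\to Y$ continuous, $F=G\circ f$, $b\in F(a)$ and $A=\mathrm{aff}(G(Y))$. Let $T:X\to Y$ be a surjective bounded linear operator and $\sigma=\sigma(T)$. Assume that $f-T$ is $L$-Lipschitz on $B(a,\delta_2)$ with $L<\sigma$, and that*

$$B(b,r)\cap A\subset G(B(f(a),\delta_1)). \tag{1.2}$$

*If $0<\gamma<\delta_1$, $0<\gamma_1<\gamma r/\delta_1$, $\delta>0$ and $\gamma+(\|T\|+\sigma)\delta\le(\sigma-L)\delta_2$, then*

$$d(x,F^{-1}(z))\le\frac{\gamma+(\|T\|+L)\delta}{\sigma-L}\cdot\frac{d(z,F(x))}{\gamma r/\delta_1-\gamma_1+d(z,F(x))}$$

*for all $x\in B(a,\delta)$ with $F(x)\neq\emptyset$ and all $z\in B(b,\gamma_1)\cap A$.*

This theorem needs $T$ to be surjective but does not need $G$ to be closed. Robinson's stability theorem ([18]; see also [2, Section 2.3] and [5]), applied to the system $(f(x),z)\in\mathrm{gph}(G)$, has the opposite features. It replaces surjectivity by an interiority condition on the linearized system, but it requires a closed graph.

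The later results known to us do not remove both requirements for general convex multifunctions. The perturbation and stability theorems in [6, 10, 13] are formulated for closed or locally closed data. The chain rules in [7, 8] and the composite error bounds in [20] start from regularity assumptions on the component mappings. Without completeness, the Lyusternik-Graves theorems in [4, 9] produce approximate solutions.

In this paper we determine when both requirements can be removed. Under a uniform form (3.1) of Robinson's condition, we prove the following.

- If $T$ has finite rank or finite corank, or if $G$ is closed, then small Lipschitz perturbations of $T$ cause no loss in (1.1), even with $d(z,F(x))$ added to the denominator (Theorem 3.1). The bound and the region of validity are optimal (Example 3.6). Theorem ZN follows with a smaller constant on a larger region (Corollary 3.2).
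- For a given $T$, metric regularity holds for all convex $G$ and all $f$ with strict derivative $T$ **if and only if $T$ has finite rank or finite corank** (Theorem 3.4).
- For $T$ of infinite rank and $C^1$ functions $f$, a Lipschitz constant $L>0$ is admissible for all convex $G$ exactly when every operator $S$ with $\|S-T\|\le L$ has finite corank. In Hilbert spaces the same is true without smoothness (Theorem 3.3).

When $G$ is closed, the local regularity statement is Robinson's, and our contribution is the optimal bound and region. We do not determine the exact threshold for $L$ when $f$ is nonsmooth and the spaces are not Hilbert. In that case Theorem 3.1 gives a sufficient condition.

We now fix notation. The rank and corank of a bounded linear operator $T:X\to Y$ between Banach spaces are the algebraic dimensions of $T(X)$ and $Y/T(X)$. For a finite dimensional subspace $E$ of $Y$, let $Q_E:Y\to Y/E$ be the quotient map. Standard duality gives

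$$\sigma(Q_ET)=\inf\{\|T^*y^*\|:\ y^*\in E^\perp,\ \|y^*\|=1\}. \tag{1.3}$$

We use the following quantity from semi-Fredholm theory (cf. [22]):

$$q(T):=\sup\{\sigma(Q_ET):\ \dim E<\infty\}.$$

Clearly $q(T)\ge\sigma(T)$. By the open mapping theorem, $q(T)>0$ if and only if $T$ has finite corank.

Call a function $f$ *essentially regular* at $x$ if there are a bounded linear operator $S$ and a number $\ell\in[0,q(S))$ such that $f-S$ is $\ell$-Lipschitz near $x$. This holds whenever $f$ has a strict derivative of finite corank at $x$. In particular, it holds at every point for a $C^1$ Fredholm map.

We shall need two selection theorems of Michael [16, Proposition 7.2 and Theorem 3.1$'''$]. The first is a form of the Bartle-Graves theorem.

**Lemma 1.1.** (i) *Let $S:X\to W$ be a bounded linear operator between Banach spaces and let $0<\beta<\sigma(S)$. Then there is a continuous $J:W\to X$ such that $SJ(w)=w$ and $\|J(w)\|\le\|w\|/\beta$ for all $w\in W$.*

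(ii) *A lower semicontinuous multifunction from a metric space to a finite dimensional normed space, with nonempty convex (not necessarily closed) values, has a continuous selection.*

## 2. SOLVABILITY OF CONVEX INCLUSIONS

In this section $X,Y$ are Banach spaces and $T:X\to Y$ is a bounded linear operator. We study the inclusion $g(u)\in C$, where $C\subset Y$ is convex and $g:B(0,\rho)\to Y$. The assumptions are

$$B(0,\mu)\subset C-T(B(0,\rho)), \tag{2.1}$$

$$k:=g-T \text{ is $L$-Lipschitz on } B(0,\rho),\qquad \|g(0)\|+L\rho<\mu. \tag{2.2}$$

We first run Graves' iteration with continuous choices and with weights summing to one. The use of convex series in open mapping arguments is classical; see [14].

**Lemma 2.1.** *Assume (2.1) and (2.2). Then there are $\eta>0$ and continuous maps $U:B(0,\eta)\to B(0,\rho)$ and $P_n:B(0,\eta)\to C$ $(n\ge1)$ such that*

$$P_n(y)\to g(U(y))-y\quad\text{uniformly for } y\in B(0,\eta)\subset Y.$$

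*Proof.* Choose $\eta>0$ with $\|g(0)\|+L\rho+2\eta<\mu$. Put $\kappa:=(L\rho+\eta)/\mu\in(0,1)$ and $\lambda_n:=(1-\kappa)\kappa^n$ for $n\ge0$. Then $\sum_n\lambda_n=1$ and $\|g(0)\|+\eta<\lambda_0\mu$.

By (2.1), each $v\in B(0,\mu)$ can be written as $c_v-Tu_v$ with $c_v\in C$ and $\|u_v\|<\rho$. Take a locally finite continuous partition of unity $\{p_v\}$ on $B(0,\mu)$ such that $p_v$ vanishes outside $B(v,\eta)$. The maps $u:=\sum_v p_vu_v$ and $c:=\sum_v p_vc_v$ are continuous, take values in $B(0,\rho)$ and $C$ respectively, and satisfy

$$\|w+Tu(w)-c(w)\|<\eta\quad\forall w\in B(0,\mu).$$

In particular, $c$ is bounded.

For $y\in B(0,\eta)$, set $U_0=0$, $V_0=0$ and

$$w_n:=\frac{g(U_n)-V_n-y}{\lambda_n},\qquad U_{n+1}:=U_n+\lambda_nu(w_n),\qquad V_{n+1}:=V_n+\lambda_nc(w_n).$$

We check that the recursion is well defined. We have $\|w_0\|<\mu$. If $w_0,\dots,w_n\in B(0,\mu)$, then $U_{n+1}\in B(0,\rho)$ and

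$$\lambda_{n+1}w_{n+1}=\lambda_n\big(w_n+Tu(w_n)-c(w_n)\big)+k(U_{n+1})-k(U_n).$$

The right-hand side has norm less than $\lambda_n(\eta+L\rho)=\lambda_{n+1}\mu$. Hence $\|w_{n+1}\|<\mu$.

The maps $U_n$ and $V_n$ are continuous in $y$. Since $u$ and $c$ are bounded, they converge uniformly to continuous bounded maps $U$ and $V$. Moreover, $\|U(y)\|\le\sum_n\lambda_n\|u(w_n)\|<\rho$. As $\lambda_nw_n\to0$, we get $V(y)=g(U(y))-y$. Finally, $P_n:=V_n/(1-\kappa^n)$ is at each point a finite convex combination of elements of $C$, and $P_n\to V$ uniformly. $\square$

We next pass from the closure of $C$ to $C$ itself. In case (c) below we iterate modulo a finite dimensional subspace and use Brouwer's theorem on that subspace. Related combinations are familiar from proofs of multiplier rules [1, 12], and Yamabe's theorem on dense convex sets [21] is a linear precursor.

**Proposition 2.2.** *Assume (2.1), (2.2) and one of the following:*

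(a) *$C$ is closed;*

(b) *$T$ has finite rank;*

(c) *$g$ is essentially regular at each point of $B(0,\rho)$.*

*Then $g(u)\in C$ for some $u\in B(0,\rho)$.*

*Proof.* (a) Take $u=U(0)$ in Lemma 2.1.

(b) By (2.1) there is $u_0\in B(0,\rho)$ with $Tu_0\in C$. Choose $\theta\in(0,1)$ with $\|g(0)\|+L\rho<\theta\mu$, and put

$$\rho_1:=(1-\theta)\|u_0\|+\theta\rho<\rho,\qquad K:=\mathrm{cl}\,T(B(0,\rho_1)),\qquad W:=B(0,\theta\mu).$$

Then $K$ is a compact convex subset of the finite dimensional space $T(X)$, and $k$ maps $B(0,\rho)$ into $W$.

Define $\Phi(w):=(C-w)\cap K$ for $w\in W$. The graph of $\Phi$ is convex. Its values are nonempty: writing $w/\theta=c-Tu$ as in (2.1), we have

$$w+T((1-\theta)u_0+\theta u)=(1-\theta)Tu_0+\theta c\in C.$$

To see that $\Phi$ is lower semicontinuous, let $e\in\Phi(w)$, $\bar B(w,\delta)\subset W$ and $t:=\|w'-w\|/\delta\in(0,1)$. For any $e'\in\Phi(w+(w'-w)/t)$, the point $(1-t)e+te'$ belongs to $\Phi(w')$. Thus $d(e,\Phi(w'))\le t\,\mathrm{diam}K$. By Lemma 1.1(ii), $\Phi$ has a continuous selection $\varphi$.

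Give $T(X)$ the equivalent norm $|e|:=\inf\{\|u\|:Tu=e\}$. Then $|e|\le\rho_1<\rho$ on $K$, so Lemma 1.1(i) provides a continuous $J:K\to B(0,\rho)$ with $TJ(e)=e$. By Brouwer's theorem, $\varphi\circ k\circ J:K\to K$ has a fixed point $e$. For this point, $g(J(e))=e+k(J(e))\in C$.

(c) Let $\eta,U,P_n$ be as in Lemma 2.1, and put $\bar u:=U(0)$. Essential regularity at $\bar u$ gives an operator $S$, a finite dimensional subspace $E\subset Y$ with quotient map $Q$, and numbers $\delta>0$ and $0<\ell<\beta<\sigma(QS)$ such that $g-S$ is $\ell$-Lipschitz on $B(\bar u,2\delta)\subset B(0,\rho)$. Let $J:Y/E\to X$ be given by Lemma 1.1(i) for $QS$ and $\beta$.

Choose $\eta_1\in(0,\eta)$ such that $U$ maps $K:=E\cap\bar B(0,\eta_1)$ into $B(\bar u,\delta)$. Then choose $\varepsilon>0$ with

$$\frac{\varepsilon}{\beta-\ell}<\delta,\qquad \varepsilon+\frac{(\|S\|+\ell)\varepsilon}{\beta-\ell}\le\eta_1. \tag{2.3}$$

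For a sufficiently large $n$, the map $P:=P_n$ satisfies

$$\|g(U(e))-e-P(e)\|\le\varepsilon\quad\forall e\in K. \tag{2.4}$$

Define continuous maps on $K$ by

$$\xi_0:=U,\qquad v_j:=Q\circ(P-g\circ\xi_j),\qquad \xi_{j+1}:=\xi_j+J\circ v_j.$$

Since $Q$ vanishes on $K$, (2.4) gives $\|v_0\|\le\varepsilon$. As long as the iterates stay in $B(\bar u,2\delta)$, we have

$$v_{j+1}=-Q\big(g(\xi_{j+1})-g(\xi_j)-S(\xi_{j+1}-\xi_j)\big),$$

and so $\|v_{j+1}\|\le(\ell/\beta)\|v_j\|$. By induction, $\|v_j\|\le\varepsilon(\ell/\beta)^j$ and $\|\xi_{j+1}-U\|\le\varepsilon/(\beta-\ell)<\delta$. Thus all iterates stay in $B(\bar u,2\delta)$, and they converge uniformly to a continuous map $\xi$ with

$$\|\xi-U\|\le\frac{\varepsilon}{\beta-\ell},\qquad Q\circ(P-g\circ\xi)=0.$$

Consequently $\psi:=g\circ\xi-P$ takes values in $E$. By (2.3) and (2.4), $\|e-\psi(e)\|\le\eta_1$ on $K$. Brouwer's theorem, applied to $e\mapsto e-\psi(e)$, gives $e\in K$ with $\psi(e)=0$. Then $g(\xi(e))=P(e)\in C$. $\square$

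The next result supplies counterexamples for all operators of infinite rank and infinite corank.

**Proposition 2.3.** *Let $T$ have infinite rank and infinite corank, and let $L>0$. Then there are a Borel linear subspace $C\ne Y$ of $Y$ and a $C^\infty$ function $f:X\to Y$ such that*

(i) *$C+T(B(0,\rho))=Y$ for every $\rho>0$;*

(ii) *$f(0)=0$, $f'(0)=T$, and $f-T$ is $L$-Lipschitz on $B(0,1)$;*

(iii) *$f(X)\subset C$.*

*Proof.* Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,+\infty)$. Put $M:=\sup|\chi'|$ and $\varepsilon:=L/(1+4M)$.

*Step 1.* We construct $x_n\in X$, $y_n\in Y$ and $y_n^*\in Y^*$ $(n\ge1)$ such that

$$y_n^*(y_m)=y_n^*(Tx_m)=\delta_{nm},\qquad \|T^*y_n^*\|\,\|y_n\|\le 2^{-n}\varepsilon. \tag{2.5}$$

Suppose that the terms with index less than $n$ have been chosen. Let

$$E:=\mathrm{span}\{y_m,Tx_m:\ m<n\},\qquad \Pi y:=\sum_{m<n}y_m^*(y)y_m,$$

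and take $\alpha>0$ with $2\alpha(1+\|\Pi\|)\le2^{-n}\varepsilon$.

The restriction of $T$ to $\bigcap_{m<n}\ker T^*y_m^*$ has infinite rank. So this subspace contains a point $x'$ with $Tx'\notin E$. Take $p^*\in E^\perp$ with $p^*(Tx')=1$. Since $q(T)=0$, formula (1.3) gives $v^*\in(E+\mathbb RTx')^\perp$ with $\|v^*\|=1$ and $\|T^*v^*\|<\alpha$.

For small $t>0$, the functional $y_n^*:=v^*+tp^*\in E^\perp$ satisfies $\|y_n^*\|>\frac12$ and $\|T^*y_n^*\|<\alpha$. Choose $v\in Y$ with $y_n^*(v)=1$ and $\|v\|<2$. Then $x_n:=x'/t$ and $y_n:=v-\Pi v$ satisfy (2.5).

*Step 2.* Let $C$ be the set of all $y\in Y$ for which the real numbers $y_n^*(y)$, $n\ge1$, span a finite dimensional vector space over $\mathbb Q$. Sums and real multiples of finite dimensional $\mathbb Q$-subspaces of $\mathbb R$ are again finite dimensional. Hence $C$ is a real linear subspace. It is Borel because

$$C=\bigcup_{m\ge1}\ \bigcap_{n\ge1}\ \bigcup_{(\alpha_1,\dots,\alpha_m)\in\mathbb Q^m}\ker\Big(y_n^*-\sum_{i=1}^m\alpha_iy_i^*\Big).$$

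Choose $\mathbb Q$-linearly independent numbers $s_n$ with $|s_n|\,\|y_n\|\le2^{-n}$. Then $\sum_ns_ny_n\notin C$, so $C\ne Y$.

Given $y\in Y$ and $\rho>0$, choose $t_n\in\mathbb R$ such that $|t_n|\,\|x_n\|<2^{-n}\rho$ and $y_n^*(y)-t_n\in\mathbb Q$. Then $u:=\sum_nt_nx_n\in B(0,\rho)$, and every $y_n^*(y-Tu)$ is rational. Thus $y-Tu\in C$, which proves (i).

*Step 3.* Put $x_n^*:=T^*y_n^*$, which is nonzero by (2.5). Define

$$p(x):=\sum_{n\ge1}2^{-n}\frac{x_n^*(x)^2}{\|x_n^*\|^2},\qquad h_n(x):=\chi(np(x))\,x_n^*(x)\,y_n,\qquad f:=T-\sum_{n\ge1}h_n.$$

The function $p$ is a continuous quadratic form with $\|p'(x)\|\le2\|x\|$. By (2.5), on each bounded set the $j$-th derivative of $h_n$ is $O(n^j2^{-n})$. Hence $f$ is $C^\infty$ and the series can be differentiated termwise. Each $h_n$ vanishes near $0$, so $f(0)=0$ and $f'(0)=T$. For $x\in B(0,1)$,

$$\|f'(x)-T\|\le\sum_{n\ge1}(1+2nM)2^{-n}\varepsilon=L.$$

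This proves (ii).

Finally, $y_n^*(f(x))=(1-\chi(np(x)))\,x_n^*(x)$. If $p(x)=0$, this number is zero for all $n$. If $p(x)>0$, it is zero for all $n\ge1/p(x)$. In both cases $f(x)\in C$. $\square$

## 3. THE ROBINSON-URSESCU AND LYUSTERNIK-GRAVES THEOREMS WITHOUT SURJECTIVITY

Throughout this section, $X,Y$ are Banach spaces, $Z$ is a normed space, $G:Y\rightrightarrows Z$ is a convex multifunction, $f:X\to Y$ is a function and $T:X\to Y$ is a bounded linear operator. We write $F:=G\circ f$ and $A:=\mathrm{aff}(G(Y))$.

For $b\in F(a)$, we say that $F$ is *metrically regular at $(a,b)$ relative to $A$* if there are $\tau,\delta>0$ such that

$$d(x,F^{-1}(z))\le\tau\, d(z,F(x))\quad\forall (x,z)\in B(a,\delta)\times(B(b,\delta)\cap A).$$

The infimum of such $\tau$ is denoted by $\mathrm{reg}_AF(a|b)$. For $c>0$, the quotient $d/(c+d)$ is taken to be $1$ when $d=+\infty$.

**Theorem 3.1.** *Let $a\in X$, $b\in A$, $\rho,\mu,r\in(0,+\infty)$, $R\in[\rho,+\infty]$ and $0\le L<\mu/\rho$. Suppose that*

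$$B(b,r)\cap A\subset G\big(f(a)+w+T(B(0,\rho))\big)\quad\forall w\in B(0,\mu) \tag{3.1}$$

*and*

$$\|f(x_1)-f(x_2)-T(x_1-x_2)\|\le L\|x_1-x_2\|\quad\forall x_1,x_2\in B(a,R). \tag{3.2}$$

*Suppose also that one of the following holds:*

(a) *$G^{-1}(z)$ is closed for each $z\in Z$;*

(b) *$T$ has finite rank;*

(c) *$f$ is essentially regular at each point of $B(a,R)$, as is the case if $L<q(T)$.*

*Then*

$$B(b,r)\cap A\subset F(B(a,\rho)), \tag{3.3}$$

*and*

$$d(x,F^{-1}(z))\le\frac{(\rho+\|x-a\|)\,d(z,F(x))}{r-\|z-b\|+d(z,F(x))} \tag{3.4}$$

*for all $z\in B(b,r)\cap A$ and all $x\in B(a,R)$ satisfying*

$$L(\rho+2\|x-a\|)\le\mu. \tag{3.5}$$

**Remark.** Condition (3.1) involves only the linearized problem. If $Z$ is complete, $G$ is closed, $A=Z$ and $b\in F(a)$, then by the Robinson-Ursescu theorem it holds for some $\rho,\mu,r$ exactly when Robinson's condition

$$(f(a),b)\in\mathrm{int}\big(\mathrm{gph}(G)-T(X)\times\{0\}\big)$$

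holds. Note also that $L$ affects the region (3.5) but not the bound (3.4).

The proof of Theorem 3.1 is given last. We begin with the case of a surjective operator.

**Corollary 3.2.** *Let $Y\neq\{0\}$, let $T$ be surjective, $\sigma:=\sigma(T)$ and $b\in F(a)$. Suppose that (1.2) holds and that $f-T$ is $L$-Lipschitz on $B(a,\delta_2)$ with $L<\sigma$. Let $0<\gamma\le\delta_1$. Then*

$$d(x,F^{-1}(z))\le\frac{\gamma+(\sigma+L)\|x-a\|}{\sigma-L}\cdot\frac{d(z,F(x))}{\gamma r/\delta_1-\|z-b\|+d(z,F(x))} \tag{3.6}$$

*for all $z\in B(b,\gamma r/\delta_1)\cap A$ and all $x\in B(a,\delta_2)$ with $\gamma+2L\|x-a\|<(\sigma-L)\delta_2$.*

*Proof.* Let $s:=\|x-a\|$ and $\rho_0:=(\gamma+2Ls)/(\sigma-L)$. Take $\rho\in(\rho_0,\delta_2)$ and put $\mu:=\sigma\rho-\gamma$. Then $\mu>L(\rho+2s)$.

By (1.2), convexity and $b\in G(f(a))$, each point of $B(b,\gamma r/\delta_1)\cap A$ belongs to $G(y)$ for some $y\in B(f(a),\gamma)$. If $\|w\|<\mu$, then

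$$y-f(a)-w\in B(0,\sigma\rho)\subset T(B(0,\rho)).$$

Thus (3.1) holds with $\gamma r/\delta_1$ in place of $r$. Since $L<\sigma\le q(T)$, Theorem 3.1 applies with $R=\delta_2$. Letting $\rho\downarrow\rho_0$ in (3.4) gives (3.6). $\square$

Since $L<\sigma\le\|T\|$, Corollary 3.2 contains Theorem ZN. The norm $\|T\|$ no longer appears in either the bound or the region.

We now show that the restrictions on $T$ and $L$ are necessary.

**Theorem 3.3.** *Fix $X,Y,T$ and $L>0$. Consider all choices of $Z$, a convex $G$, a $C^1$ function $f$, a point $(a,b)\in\mathrm{gph}(F)$ and positive constants $\rho,\mu,r,R$ such that $R\ge\rho$, $L\rho<\mu$, and (3.1) and (3.2) hold. The following are equivalent.*

(i) *For every such choice, $F$ is metrically regular at $(a,b)$ relative to $A$.*

(ii) *For every such choice, the conclusions of Theorem 3.1 hold.*

(iii) *Either $T$ has finite rank, or every bounded linear operator $S$ with $\|S-T\|\le L$ has finite corank.*

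*If $X$ and $Y$ are Hilbert spaces, then (iii) holds if and only if $T$ has finite rank or $L<q(T)$, and the equivalence remains true without the requirement that $f$ be $C^1$.*

*Proof.* (iii)$\Rightarrow$(ii). If $T$ has finite rank, apply case (b) of Theorem 3.1. Otherwise, (3.2) gives $\|f'(x)-T\|\le L$ on $B(a,R)$. Each of these derivatives then has finite corank, and case (c) applies.

(ii)$\Rightarrow$(i). Since $L\rho<\mu$, condition (3.5) holds near $a$, and the assertion follows from (3.4).

(i)$\Rightarrow$(iii). Suppose that $T$ has infinite rank and that some $S$ with $\|S-T\|\le L$ has infinite corank. We contradict (i) with $a=0$, $b=0$, $\rho=r=R=1$ and $\mu=L+1$.

If $T$ has infinite corank, take $C$ and $f$ from Proposition 2.3 and put

$$Z:=Y,\qquad G(y):=y+C. \tag{3.7}$$

Then $A=Y$, and (3.1) and (3.2) hold. However, $F(x)=C$ for all $x$. Thus $F^{-1}(z)=\emptyset$ for arbitrarily small $z$, while $d(z,F(0))\le\|z\|$.

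Suppose next that $T$ has finite corank. There is a discontinuous linear functional $\phi$ on $Y$ that vanishes on $S(X)$. Indeed, if $S(X)$ is closed, lift a discontinuous functional from the infinite dimensional space $Y/S(X)$. Otherwise take a linear functional that vanishes on $S(X)$ but not on its closure.

Write $Y=T(X)+E$ with $\dim E<\infty$. By the open mapping theorem, $T(B(0,1))+(E\cap B(0,1))$ is a neighborhood of $0$. Since $\phi$ is bounded on the second summand, it is unbounded on the first. By convexity and symmetry, $\phi(T(B(0,1)))=\mathbb R$. Take $Z:=\mathbb R$, $G(y):=\{\phi(y)\}$ and $f:=S$. Then $A=\mathbb R$, and (3.1) and (3.2) hold, but $F(x)=\{0\}$ for all $x$. Again (i) fails.

Now let $X,Y$ be Hilbert spaces. If $T$ has finite rank or $L<q(T)$, then Theorem 3.1 gives (ii) without any smoothness of $f$, and hence (iii) holds. It remains to show that $L<q(T)$ whenever all $S$ with $\|S-T\|\le L$ have finite corank. This is a known property of the essential minimum modulus (cf. [3]), and we include the short argument.

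Write $T=MV$ with $M=(TT^*)^{1/2}$ and $\|V\|\le1$, and let $N$ be the positive part of $M-LI$. Then $\|NV-T\|\le L$. Hence $NV$, and therefore $N$, has finite corank. It follows that the positive operator $N$ has closed range and a finite dimensional kernel $E$. So $N\ge\varepsilon I$ on $E^\perp$ for some $\varepsilon>0$. Since $M=N+LI$ on $E^\perp$,

$$\|T^*y\|=\|My\|\ge(L+\varepsilon)\|y\|\quad\forall y\in E^\perp.$$

By (1.3), $q(T)\ge L+\varepsilon$. $\square$

For strictly differentiable functions the characterization is simpler, and the modulus can be computed.

**Theorem 3.4.** (i) *Let $b\in F(a)$, let $f$ be strictly differentiable at $a$ with derivative $T$, and let (3.1) hold for some $\rho,\mu,r>0$. If $T$ has finite rank or finite corank, then $F$ is metrically regular at $(a,b)$ relative to $A$, and*

$$\mathrm{reg}_AF(a|b)=\inf\{\rho/r:\ \rho,\mu,r>0 \text{ satisfy (3.1)}\}. \tag{3.8}$$

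*In particular, $F$ has the same modulus as $x\mapsto G(f(a)+T(x-a))$.*

(ii) *If $T$ has infinite rank and infinite corank, then there are a multifunction $G:Y\rightrightarrows Y$ whose graph is a Borel linear subspace and a $C^\infty$ function $f$ with $f(0)=0$ and $f'(0)=T$, such that (3.1) holds at $(a,b)=(0,0)$ for all $\rho,\mu,r>0$, but $F$ is not metrically regular at $(0,0)$ relative to $A$.*

*Proof.* Part (ii) is given by Proposition 2.3 and (3.7).

For (i), translate and replace $Z$ by $A-b$, so that $b=0$ and $A=Z$. For $t>0$ put

$$D(t):=\{(y-f(a)-Tu,\ z):\ (y,z)\in\mathrm{gph}(G),\ \|u\|<t\}.$$

Since $\mathrm{gph}(G)$ is convex and contains $(f(a),0)$, for $\theta\in(0,1)$ we have

$$(1-\theta)D(t_1)+\theta D(t_2)\subset D((1-\theta)t_1+\theta t_2),\qquad \theta D(t)\subset D(\theta t). \tag{3.9}$$

Condition (3.1) says that $B(0,\mu)\times B(0,r)\subset D(\rho)$. Call such a triple $(\rho,\mu,r)$ admissible, and fix one. By (3.9), $(t\rho,t\mu,tr)$ is admissible for all $t\in(0,1)$.

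Choose $L\in(0,\mu/\rho)$, with $L<q(T)$ if $T$ has finite corank. By strict differentiability, (3.2) holds for some $R>0$. Applying Theorem 3.1 to $(t\rho,t\mu,tr)$ with $t\rho\le R$, we get $\mathrm{reg}_AF(a|0)\le\rho/r$. This proves regularity and one inequality in (3.8).

Conversely, let $\tau>\mathrm{reg}_AF(a|0)$ and $\theta\in(0,1)$. If $t\in(0,1)$ is small enough, then for every $z\in B(0,t)$ there is $u\in B(0,\tau t)$ such that $z\in F(a+u)$ and the vector

$$w_z:=f(a+u)-f(a)-Tu$$

has norm less than $\theta t\mu/2$. Thus $(w_z,z)\in D(\tau t)$.

Every $w$ with $\|w\|<\theta t\mu/2$ can be written as $(1-\theta)w_z+\theta w'$ with $\|w'\|<t\mu$, and then $(w',0)\in D(t\rho)$. By (3.9), the triple

$$\big(((1-\theta)\tau+\theta\rho)t,\ \ \theta t\mu/2,\ \ (1-\theta)t\big)$$

is admissible. The infimum in (3.8) is therefore at most $\tau+\theta\rho/(1-\theta)$. Let $\theta\downarrow0$ and $\tau\downarrow\mathrm{reg}_AF(a|0)$. $\square$

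For Borel graphs in separable spaces, an algebraic hypothesis suffices, as it does in the Robinson-Ursescu theorem.

**Corollary 3.5.** *Let $X,Y,Z$ be separable Banach spaces, let $\mathrm{gph}(G)$ be convex and Borel, and let $b\in F(a)$. Suppose that $f$ has a strict derivative $T$ at $a$, of finite rank or finite corank, and that*

$$\bigcup_{t>0}t\big(\mathrm{gph}(G)-(f(a),b)-T(X)\times\{0\}\big)=Y\times Z.$$

*Then $A=Z$ and $F$ is metrically regular at $(a,b)$.*

*Proof.* Assume $b=0$ and define $D(t)$ as above. By the hypothesis and (3.9), $D_0:=D(1)\cap(-D(1))$ is convex, symmetric and absorbing. By Baire's theorem it is not meager.

The set $D(1)$ is a continuous image of $\mathrm{gph}(G)\times B(0,1)$. Hence $D_0$ is analytic and has the Baire property [15, Theorem 21.6]. Pettis' theorem [15, Theorem 9.9] states that the difference set of a nonmeager set with the Baire property is a neighborhood of $0$. Thus $2D_0=D_0-D_0$ is a neighborhood of $0$. So $A=Z$ and (3.1) holds with $\rho=1$ and some $\mu,r>0$, and Theorem 3.4(i) applies. $\square$

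By Theorem 3.4(ii), this corollary fails for every other operator between separable Banach spaces. The following examples show that our estimates are optimal, already for closed $G$ in finite dimensions.

**Example 3.6.** Let $X=Z=\mathbb R$, $a=b=0$ and $R=+\infty$. In (1) and (2), fix $\rho,\mu,r,L$ with $L\rho<\mu$, and for large $N$ put $\rho':=\rho-\mu/N>0$.

(1) *The bound (3.4) cannot be lowered at any values of its variables.* Let $s\ge0$, $z\in[0,r)$ and $d>0$. Take $Y=\mathbb R$ and $f(x)=Tx=Nx$. Let $\mathrm{gph}(G)$ be the triangle with vertices $(Ns,z-d)$ and $(-N\rho',\pm r)$. For $|w|<\mu$, the solution $u$ of $w+Nu=-N\rho'$ satisfies $|u|<\rho$. Hence (3.1) holds. Also $d(z,F(s))=d$.

If $z\in F(x)$, then $s-x=\lambda(s+\rho')$ for some $\lambda\in[0,1]$ with $z\le(1-\lambda)(z-d)+\lambda r$. Consequently

$$d(s,F^{-1}(z))\ge\frac{(\rho'+s)\,d}{r-z+d}.$$

As $N\to\infty$, this lower bound tends to the right-hand side of (3.4).

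(2) *The region (3.5) cannot be enlarged.* Let $s>0$ satisfy $L(\rho+2s)>\mu$. Choose $N$ and $\varepsilon\in(0,s)$ with $L(\rho'+2s-2\varepsilon)>\mu$. Let $Y=\mathbb R^2$ with the maximum norm, and put

$$h(x):=L(s-\varepsilon)-L|x-s+\varepsilon|,\qquad Tx:=(Nx,0),\qquad f(x):=(Nx,h(x)).$$

Let $\mathrm{gph}(G)$ be the pyramid with apex $(f(s),0)$ and base $\{-N\rho'\}\times[-\mu,\mu]\times[-r,r]$. Then (3.2) holds, and (3.1) is checked as in (1).

Suppose that $0\ne z\in F(x)$ and $|x-s|<\varepsilon$. Then for some $\lambda>0$,

$$s-x=\lambda(s+\rho'),\qquad L(s-x)=h(x)-h(s)\le\lambda(\mu-h(s)).$$

Since $h(s)=L(s-2\varepsilon)$, this gives $L(\rho'+2s-2\varepsilon)\le\mu$, a contradiction. Hence $d(s,F^{-1}(z))\ge\varepsilon$ for all $z\ne0$, although $d(z,F(s))\le|z|$. So (3.4) fails at $x=s$, even if its right-hand side is multiplied by any constant.

(3) *The first factor in (3.6) is optimal.* Let $0\le L<\sigma$, $0<\varepsilon<s$, $\gamma=\delta_1$ and $0<\gamma'<\gamma$. Take $Y=\mathbb R$, $Tx=\sigma x$ and $f=T+h$, with $h$ as in (2). Let $\mathrm{gph}(G)$ be the triangle with vertices $(f(s),0)$ and $(-\gamma',\pm r)$. The hypotheses of Corollary 3.2 hold for every $\delta_2$. For small $z>0$ we have $d(z,F(s))=z$ and

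$$d(s,F^{-1}(z))=\frac{\gamma'+(\sigma+L)s-2L\varepsilon}{\sigma-L}\cdot\frac zr.$$

The second factor in (3.6) equals $z/r$. Now let $\gamma'\uparrow\gamma$ and $\varepsilon\downarrow0$.

It remains to prove the main theorem. The extrapolated point $z''$ below comes from the arguments in [17, 23]. In [23] one then solves an equation $f(x')=y'$, which is where surjectivity is needed. We instead rescale $f$ and solve an inclusion in the whole fibre $G^{-1}(z'')$.

*Proof of Theorem 3.1.* For $\zeta\in B(b,r)\cap A$, put $C_\zeta:=G^{-1}(\zeta)-f(a)$. This set is convex, and by (3.1) it satisfies (2.1). Applying Proposition 2.2 to $C_\zeta$ and $u\mapsto f(a+u)-f(a)$, we obtain (3.3).

Let $x$ and $z$ be as in the statement, and put $s:=\|x-a\|$. If $F(x)=\emptyset$, then (3.4) follows from (3.3). If $z\in F(x)$, there is nothing to prove. In the remaining case take $z'\in F(x)$ and $t\in(0,r-\|z-b\|)$, and set

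$$z'':=z+t\,\frac{z-z'}{\|z-z'\|},\qquad \lambda:=\frac{\|z-z'\|}{t+\|z-z'\|}\in(0,1).$$

Then $z''\in B(b,r)\cap A$ and $z=(1-\lambda)z'+\lambda z''$.

For $u\in B(0,\rho)$ define

$$x_u:=(1-\lambda)x+\lambda(a+u)\in B(a,R),\qquad g(u):=\frac{f(x_u)-(1-\lambda)f(x)-\lambda f(a)}{\lambda}.$$

For any bounded linear operator $S$, writing $h_S:=f-S$, we have

$$g(u)-Su=\frac{1-\lambda}{\lambda}\big(h_S(x_u)-h_S(x)\big)+\big(h_S(x_u)-h_S(a)\big). \tag{3.10}$$

Thus $g(u)-Su$ differs from $h_S(x_u)/\lambda$ by a constant. Since $x_u-x_{u'}=\lambda(u-u')$, the function $g-T$ is $L$-Lipschitz on $B(0,\rho)$. For the same reason, $g$ is essentially regular at $u$ whenever $f$ is essentially regular at $x_u$.

For $u=0$ we have $\|x_0-x\|=\lambda s$ and $\|x_0-a\|=(1-\lambda)s$. So (3.10) with $S=T$ gives $\|g(0)\|\le2(1-\lambda)Ls$. By (3.5) and $L\rho<\mu$,

$$\|g(0)\|+L\rho\le\lambda L\rho+(1-\lambda)L(\rho+2s)<\mu.$$

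Hence (2.2) holds, and Proposition 2.2 applies to $g$ and $C_{z''}$ in each of the cases (a), (b) and (c). It yields $u\in B(0,\rho)$ such that $y:=f(a)+g(u)$ satisfies $z''\in G(y)$.

By the definition of $g$, we have $f(x_u)=(1-\lambda)f(x)+\lambda y$. The convexity of $G$ now gives

$$z=(1-\lambda)z'+\lambda z''\in G(f(x_u))=F(x_u).$$

Therefore

$$d(x,F^{-1}(z))\le\|x_u-x\|\le\lambda(\rho+s)=\frac{(\rho+s)\,\|z-z'\|}{t+\|z-z'\|}.$$

Taking the infimum over $z'\in F(x)$ and letting $t\uparrow r-\|z-b\|$, we obtain (3.4). $\square$

## REFERENCES

1. E. R. Avakov, G. G. Magaril-Il'yaev and V. M. Tikhomirov, Lagrange's principle in extremum problems with constraints, *Russian Math. Surveys*, **68** (2013), 401-433.
2. J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.
3. R. Bouldin, The essential minimum modulus, *Indiana Univ. Math. J.*, **30** (1981), 513-517.
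4. R. Cibulka, On almost regular mappings, arXiv:2307.07274.
5. R. Cominetti, Metric regularity, tangent sets, and second-order optimality conditions, *Appl. Math. Optim.*, **21** (1990), 265-287.
6. A. L. Dontchev and R. T. Rockafellar, *Implicit Functions and Solution Mappings*, 2nd ed., Springer, New York, 2014.
7. M. Durea, V. N. Huynh, H. T. Nguyen and R. Strugariu, Metric regularity of composition set-valued mappings: metric setting and coderivative conditions, arXiv:1210.4107.
8. M. Durea and R. Strugariu, Chain rules for linear openness in metric spaces. Applications to parametric variational systems, arXiv:1106.1815.
9. M. Durea, N. H. Tron and M. Théra, Nonlinear and orbital directional regularities for set-valued mappings and applications to fixed points, arXiv:2608.06858.
10. H. Gfrerer and B. S. Mordukhovich, Robinson stability of parametric constraint systems via variational analysis, arXiv:1609.02238.
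11. L. M. Graves, Some mapping theorems, *Duke Math. J.*, **17** (1950), 111-114.
12. H. Halkin, Implicit functions and optimization problems without continuous differentiability of the data, *SIAM J. Control*, **12** (1974), 229-236.
13. A. D. Ioffe, Metric regularity. Theory and applications - a survey, arXiv:1505.07920.
14. G. J. O. Jameson, Convex series, *Proc. Cambridge Philos. Soc.*, **72** (1972), 37-47.
15. A. S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.
16. E. Michael, Continuous selections. I, *Ann. of Math.*, **63** (1956), 361-382.
17. S. M. Robinson, Regularity and stability for convex multivalued functions, *Math. Oper. Res.*, **1** (1976), 130-143.
18. S. M. Robinson, Stability theory for systems of inequalities, Part II: differentiable nonlinear systems, *SIAM J. Numer. Anal.*, **13** (1976), 497-513.
19. C. Ursescu, Multifunctions with convex closed graph, *Czechoslovak Math. J.*, **25** (1975), 438-441.
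20. Z. Wei, M. Théra and J.-C. Yao, Primal characterizations of error bounds for composite-convex inequalities, arXiv:2210.00307.
21. H. Yamabe, On an extension of the Helly's theorem, *Osaka Math. J.*, **2** (1950), 15-17.
22. J. Zemánek, Geometric characteristics of semi-Fredholm operators and their asymptotic behaviour, *Studia Math.*, **80** (1984), 219-234.
23. X. Y. Zheng and K. F. Ng, Metric regularity of composite multifunctions in Banach spaces, *Taiwanese J. Math.*, **13** (2009), 1723-1735.
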